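# Estimating Common and Idiosyncratic Connectedness: How Many Banks Can One Window Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when system-wide connectedness, and its split into common and idiosyncratic parts, can be learned from $T$ observations on $N$ series. We work with a Gaussian factor model whose idiosyncratic components follow a sparse VAR with a possibly dense shock covariance. The usual plug-in estimator is inconsistent already when $N$ is proportional to $T$. Write $N=T^{a+o(1)}$ with $a\ge1$. For $a<2$ we construct root-$T$ estimators and confidence intervals for the whole decomposition, including its frequency bands. They are asymptotically as precise as an oracle that observes the factors and knows the idiosyncratic network. Uniformly consistent estimation is possible if and only if $a\le2$. Beyond this threshold we find the exact limit of the minimax risk. It is a staircase with jumps at $a=4,3,8/3,5/2,\dots$, and every step has a closed form.

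## 1. Introduction

How tightly financial institutions are linked is a central question in the measurement of systemic risk. Diebold and Yilmaz (2014) answer it with system-wide connectedness (SWC), the average share of an institution's forecast error variance that is due to shocks other than its own. Demirer et al. (2018) take this measure to about a hundred banks by regularizing a vector autoregression (VAR). Krampe and Margaritella (2024) add latent factors. They split SWC into a market part and an idiosyncratic part, divide both across frequencies, and report bootstrap bands. These studies use windows of 150 days, so the number of series $N$ is comparable to the sample size $T$.

The theory behind such estimates controls VAR coefficients, individual impulse responses and, under further sparsity, spectral densities. SWC is a harder target. Each row of the variance decomposition is divided by its sum, and that sum contains $N$ squared covariances. Sampling errors of order $T^{-1/2}$ add up to a distortion of order $N/T$. Setting small covariances to zero does not solve the problem, because true covariances of order $N^{-1/2}$ also add up to a quantity of order one.

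In this paper we keep the sparse VAR of Krampe and Margaritella (2024) and ask only that the shock covariance have bounded eigenvalues. We then answer two questions.

*When is inference possible?* It is possible up to $N=T^{2-\epsilon}$, for any $\epsilon>0$. In this range the unknown idiosyncratic network has no first-order cost, although its covariance matrix has order $N^2$ free entries (Theorem 1).

*What can be learned from wider panels?* Once $N\ge T^{2+\epsilon}$, no estimator is uniformly consistent. In the worst case the data reveal only finitely many moments of the cross-sectional distribution of the row sums. The limiting minimax risk is the error of Chebyshev's best polynomial approximation to $1/y$ of the corresponding degree (Theorem 2).

Several earlier works are close to ours. Brunner and Hipp (2023) document the bias of large connectedness tables by simulation and reduce it by regularization. Greenwood-Nimmo et al. (2024) bootstrap changes in the index. Krampe et al. (2023) give inference for finitely many impulse responses and tests on variance decompositions, with sparsity imposed on the contemporaneous structure as well. Barigozzi et al. (2024) estimate factor-adjusted networks, and Fan et al. (2015) find minimax rates for quadratic functionals of sparse correlation matrices. We know of no earlier limit distribution or minimax bound for the decomposition of SWC.

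We also borrow several tools.

- Estimating powers of a covariance matrix by products of independent observations goes back at least to the literature following Bai and Saranadasa (1996); see Kong and Valiant (2017).
- Taylor expansions evaluated on independent subsamples are studied by Koltchinskii and Li (2023).
- Best polynomial approximation is paired with moment matching by Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019).
- Our factor proxies follow Fan and Liao (2022), and our pilot VAR follows Han et al. (2015). Its correction adapts Javanmard and Montanari (2014). As in Bradic et al. (2019), the correction needs no sparse precision matrix.

The new ingredients are an almost unbiased removal of the factors at any polynomial $N$, a sharp variance bound for products averaged across banks, and a family of dense networks showing that this bound cannot be improved.

## 2. Connectedness measures, factor model and estimation strategy

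We observe $x_1,\dots,x_T\in\mathbb R^N$ from the stationary model
$$
x_t=\Lambda f_t+\xi_t,\qquad f_t=\sum_{j=1}^pD_jf_{t-j}+u_t,\qquad \xi_t=\sum_{j=1}^pB_j\xi_{t-j}+v_t. \tag{1}
$$
There are $r$ factors, and $\lambda_i^\top$ is row $i$ of $\Lambda$. The shocks $u_t$ and $v_t$ have covariances $\Sigma_u$ and $\Sigma$. Put $B=(B_1,\dots,B_p)$, and let the vector $\vartheta$ collect the free entries of $D_1,\dots,D_p,\Sigma_u$. The moving average coefficients of $f_t$ and $\xi_t$ are $\Psi^f_h$ and $\Psi_h$.

Fix a horizon $H$, and set $\Delta=\operatorname{diag}(\Sigma)$ and $Q=\Sigma\Delta^{-1}\Sigma$. Consider row $i$ of the generalized variance decomposition (Pesaran and Shin, 1998). Up to a denominator that cancels when the row is normalized, the market shocks, all idiosyncratic shocks, and the bank's own shock contribute respectively
$$
m_i=\sum_{h=0}^{H-1}\lambda_i^\top\Psi_h^f\Sigma_u\Psi_h^{f\top}\lambda_i,\qquad
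s_i=\sum_{h=0}^{H-1}(\Psi_hQ\Psi_h^\top)_{ii},\qquad
o_i=\frac1{\Sigma_{ii}}\sum_{h=0}^{H-1}(\Psi_h\Sigma)_{ii}^2. \tag{2}
$$
With row sums $R_i=m_i+s_i$, the measures are
$$
C_{Mkt}=\frac1N\sum_i\frac{m_i}{R_i},\qquad C_{Ids}=\frac1N\sum_i\frac{s_i-o_i}{R_i},\qquad C=C_{Mkt}+C_{Ids}. \tag{3}
$$
These are the measures of Krampe and Margaritella (2024), with the factors normalized to have uncorrelated shocks. This makes (3) invariant to rotations of the factors, and it is no restriction when $r=1$.

### 2.1. Estimation

The estimator has three parts. Section 5 gives the details.

(I) We cut the sample into blocks and remove the factors from each block by a time series regression.

(II) Products of residual covariances from different blocks give several independent, almost unbiased estimates of each $R_i$.

(III) We replace $1/R_i$ by a polynomial. For positive nodes $\nu=(\nu_0,\dots,\nu_K)$, let
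$$
P_\nu(y_1,\dots,y_K)=\sum_{l=0}^K\frac1{\nu_l}\prod_{j=1}^l\Big(1-\frac{y_j}{\nu_{j-1}}\Big).
$$
This is affine in each argument, so independent unbiased inputs give an unbiased output. The sum telescopes on the diagonal:
$$
\frac1y-P_\nu(y,\dots,y)=\frac1y\prod_{j=0}^K\Big(1-\frac y{\nu_j}\Big). \tag{4}
$$

A single $R_i$ is estimated with error of about $\sqrt N/T$. When this is small, we put all nodes at a pilot estimate. Otherwise we use the nodes of the best uniform approximation, and rely on the average over banks to remove the noise.

## 3. Spectral connectedness

Following Baruník and Křehlík (2018), we divide each measure across frequencies, here using responses up to horizon $H$. For a band $d\subset[-\pi,\pi]$, put $\kappa_{hl}=(2\pi)^{-1}\int_d\cos((h-l)\omega)\,d\omega$. The contributions of the band to (2) are
$$
m_i^d=\sum_{h,l<H}\kappa_{hl}\lambda_i^\top\Psi_h^f\Sigma_u\Psi_l^{f\top}\lambda_i,\qquad
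s_i^d=\sum_{h,l<H}\kappa_{hl}(\Psi_hQ\Psi_l^\top)_{ii},
$$
$$
o_i^d=\frac1{\Sigma_{ii}}\sum_{h,l<H}\kappa_{hl}(\Psi_h\Sigma)_{ii}(\Psi_l\Sigma)_{ii}.
$$
The band measures use these in the numerators of (3). They add up over any partition of $[-\pi,\pi]$, and the full band returns (3). Every measure therefore has the form
$$
\Phi(\eta)=\frac1N\sum_i\frac{n_i(\eta)}{R_i(\eta)},\qquad \eta=(B,\Sigma,Q,\Lambda,\vartheta), \tag{5}
$$
where $n_i$ is $m_i^d$, $s_i^d-o_i^d$ or their sum. In (5) we treat $Q$ as a separate matrix argument. Then $n_i$ and $R_i$ are affine in $Q$, and $\Sigma$ enters only through $o_i^d$.

## 4. Results

### 4.1. Panels of the usual size

Suppose $N/T\to c>0$. Proposition 1 shows that the sample covariance of the shocks inflates each $s_i$ by $c$ times the bank's idiosyncratic forecast error variance. This lowers market connectedness and raises idiosyncratic connectedness.

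For example, take mutually independent idiosyncratic components and $m_i=o_i/2$. The true values are $C_{Mkt}=1/3$ and $C_{Ids}=0$. At $c=0.7$, close to the ratio in the bank studies, the plug-in values tend to $0.23$ and $0.32$. The ranking of the two sources is reversed. The estimator of Theorem 1 has no such bias.

### 4.2. Wide panels

For $0<A\le M$, define
$$
E_K(A,M)=\frac{M-A}{2AM}\left(\frac{\sqrt M-\sqrt A}{\sqrt M+\sqrt A}\right)^K. \tag{6}
$$
Suppose each bank's own share is at least $1/M$, and its market share is at least $\mu$ times its own share. Table 1 reports the best possible worst-case accuracy for SWC.

| $N=T^{a+o(1)}$ | Best possible accuracy | Limit of the risk for $\mu=1$, $M=10$ |
|---|---|---|
| $1\le a<2$ | root-$T$, with the oracle variance | 0 |
| $a=2$ | consistency | 0 |
| $2+\frac2K<a<2+\frac2{K-1}$, $K\ge3$ | risk tends to $E_K(1+\mu,M)$ | about $0.2\times0.382^K$ |
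| $3<a<4$ | risk tends to $E_2(1+\mu,M)$ | 0.029 |
| $a>4$ | risk tends to $E_1(1+\mu,M)$ | 0.076 |

*Table 1: Attainable accuracy for system-wide connectedness.*

**Remark 1.** The results are asymptotic. They assume Gaussian shocks, a fixed horizon, and known $r$, $p$ and sparsity bound. The block construction is chosen to keep the proofs short, and we make no claim about its performance at $T=150$. We have not re-estimated the bank data.

## 5. Technical Details

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and largest-entry norms. The largest absolute column and row sums are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$.

We write $X\lesssim y$ if $|X|\le cy$ with probability tending to one, for a constant $c$ depending only on the fixed parameters. We write $X\prec y$, or $X=O_\prec(y)$, if $\mathbb P(|X|>T^\delta y)\to0$ for every $\delta>0$.

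### 5.1. Details on the Estimation Procedure

Fix integers $r,p,H\ge1$ and constants $L>1$ and $\rho\in(0,1)$.

**Assumption 1** (*Shocks and stability*). The sequences $u_t\sim\mathcal N(0,\Sigma_u)$ and $v_t\sim\mathcal N(0,\Sigma)$ are i.i.d. and mutually independent. The eigenvalues of $\Sigma_u$ and $\Sigma$ lie in $[1/L,L]$. The companion matrix $\mathfrak A$ of each VAR satisfies $\|\mathfrak A^j\|\le L\rho^j$ for all $j\ge0$.

**Assumption 2** (*Loadings*). $\max_i\|\lambda_i\|\le L$ and $\Lambda^\top\Lambda/N\succeq I_r/L$.

**Assumption 3** (*Sparsity and dimension*). Each row and column of $B$ has at most $k$ nonzero entries, where $1\le k=T^{o(1)}$. Also, $\log N/\log T\to a\in[1,\infty)$.

Let $\mathcal P$ be the resulting class of models. Statements about our estimators hold along every sequence in $\mathcal P$, and hence uniformly. Note that $k\prec1$ and $1/N\prec1/T$.

Let $\Gamma$ be the covariance of $(\xi_t^\top,\dots,\xi_{t-p}^\top)^\top$. We index its blocks by $0$ for the current value and $1$ for the $p$ lags, so that $\Gamma_{01}=B\Gamma_{11}$. Fix a degree $K\ge1$.

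1. **Blocks.** Cut the sample into blocks $b=0,\dots,2K+7$ of $T_0+p$ consecutive dates, separated by gaps of $\lceil\log^2T\rceil$ dates, with $T_0$ as large as possible. The first $p$ dates of a block serve only as lags.

2. **Factors.** Let $\sqrt N\,W$ contain the leading $r$ right singular vectors of the $T_0\times N$ data matrix of block 0. Set $g_t=W^\top x_t$. Obtain $\hat\vartheta$ by a least squares VAR fit to $g_t$, pooled over all blocks. Obtain $\hat\Lambda$ by regressing $x_t$ on $g_t$ in block 2.

3. **Idiosyncratic autocovariances.** In each block $b\ge1$, regress $(x_t,\dots,x_{t-p})$ on $(g_t,\dots,g_{t-p})$. Let $\hat\Gamma^{(b)}$ be the residual cross-product matrix divided by $T_0$.

4. **Sparse VAR.** Put $\ell_T=k(T^{-1/2}+N^{-1/2})\log^3T$. Let $\check B$ have rows of least $\ell_1$ norm subject to $\|\check B\hat\Gamma^{(1)}_{11}-\hat\Gamma^{(1)}_{01}\|_{\max}\le\ell_T$. Obtain $\hat B$ by setting to zero the entries of $\check B$ below $k\ell_T\log T$ in absolute value.

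5. **Products.** Put $\hat\Sigma_b=(I,-\hat B)\hat\Gamma^{(b)}(I,-\hat B)^\top$ and $\hat\Delta=\operatorname{diag}(\hat\Sigma_2)$. For $j=0,\dots,K+1$, let
$$
\hat Q_j=\hat\Sigma_{2j+4}\hat\Delta^{-1}\hat\Sigma_{2j+5},\qquad \hat\eta_j=(\hat B,\hat\Sigma_2,\hat Q_j,\hat\Lambda,\hat\vartheta).
$$

If a program is infeasible or an inverse does not exist, the final estimate is set to zero. The proofs show that this has vanishing probability.

**Lemma 1.** (i) The joint law of the blocks of $(f_t,\xi_t)$ is within $o(1)$, in total variation, of the product of its marginals.

(ii) With probability tending to one, the singular values of $W^\top\Lambda$ are bounded above and away from zero. Transform the factors so that $W^\top\Lambda=I_r$, and let $\vartheta^{or}$ be the fit of step 2 computed from $f_t$. Then $\|\hat\vartheta-\vartheta^{or}\|\prec1/T$.

From now on we treat the blocks as independent and use this transformation. It leaves (5) unchanged, and Assumptions 1 and 2 continue to hold with a larger $L$.

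Let $\mathcal G$ be the $\sigma$-field generated by block 0 and by the $g_t$ of all other blocks. Given $\mathcal G$, the blocks $b\ge1$ are independent and Gaussian. Put
$$
\Pi=I_{p+1}\otimes(I_N-\Lambda W^\top),\qquad \Gamma^\circ=\Pi\Gamma\Pi^\top .
$$

**Lemma 2.** The matrix $\Gamma^\circ-\Gamma$ has rank at most $2r(p+1)$, with $\|\Gamma^\circ-\Gamma\|\lesssim1$ and $\|\Gamma^\circ-\Gamma\|_{\max}\lesssim N^{-1/2}$. For $b\ge1$,
$$
\|\mathbb E(\hat\Gamma^{(b)}\mid\mathcal G)-\Gamma^\circ\|\lesssim\frac1T+\frac1N,\qquad
\|\operatorname{Var}(\operatorname{vec}\hat\Gamma^{(b)}\mid\mathcal G)\|\lesssim\frac1T .
$$
Also, $\|\mathbb E(\hat\Lambda\mid\mathcal G)-\Lambda\|_F\lesssim N^{-1/2}$ and $\|\operatorname{Var}(\operatorname{vec}\hat\Lambda\mid\mathcal G)\|\lesssim1/T$.

The common component has eigenvalues of order $N$, but these bounds do not grow with $N$. The reason is that step 3 removes $\Lambda g_t$ exactly. Next define
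$$
\Sigma^\circ=(I,-\hat B)\Gamma^\circ(I,-\hat B)^\top,\qquad Q^\circ=\Sigma^\circ\operatorname{diag}(\Sigma^\circ)^{-1}\Sigma^\circ,\qquad \bar Q=\Sigma^\circ\hat\Delta^{-1}\Sigma^\circ .
$$

**Lemma 3.** (i) Each of $\|\hat B-B\|_1$, $\|\hat B-B\|_\infty$, $\|\hat\Lambda-\Lambda\|_{\max}$, $\|\hat\Sigma_2-\Sigma^\circ\|_{\max}$, $\|\Sigma^\circ-\Sigma\|_{\max}$ and $\|\bar Q-Q^\circ\|$ is $\prec T^{-1/2}$.

(ii) $\|\Sigma^\circ\|\lesssim1$ and $\|\Sigma^\circ-\Sigma\|_*+\|Q^\circ-Q\|_*\prec N/T$.

(iii) $\|\hat Q_0-\bar Q\|_{\max}\prec\sqrt N/T$.

For a generic argument of (5), define the norm
$$
|\eta|=\|B\|_1+\|B\|_\infty+\|\Sigma\|_{\max}+\|Q\|_{\max}+\|\Lambda\|_{\max}+\|\vartheta\| .
$$
Call $\eta$ *regular* if $|\eta|\prec1$ and all $\Sigma_{ii}$ and $R_i(\eta)$ are bounded below by a positive constant.

**Lemma 4.** (i) At regular points, the first two derivatives of $m_i^d,s_i^d,o_i^d$ and $\Phi$ with respect to $|\cdot|$ are $\prec1$, uniformly in $i$. The same holds for the first derivative of $N\nabla_B\Phi$, with values measured in $\|\cdot\|_{\max}$. For fixed $\delta>0$, points within $T^{-\delta}$ of a regular point are regular.

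(ii) Suppose in addition that $\|B\|,\|\Sigma\|,\|Q\|,\|\Lambda\|_{\max},\|\vartheta\|\lesssim1$. Then
$$
\|\nabla_B\Phi\|+\|\nabla_\Sigma\Phi\|+\|\nabla_Q\Phi\|+\|\nabla_\Lambda\Phi\|_{\max}\lesssim1/N .
$$

The next lemma quantifies the gain from averaging over banks. Let $\mathcal F$ be generated by $\mathcal G$ and blocks 1 to 5.

**Lemma 5.** Let $\mathcal J\subset\{1,\dots,K+1\}$ have $q\ge1$ elements. For $j\in\mathcal J$, let
$$
y_{ij}(Q)=c_{ij}+\sum_h(A_{jh}QA'_{jh})_{ii},
$$
with a bounded number of terms. Suppose the coefficients are $\mathcal F$-measurable and $\max_i|c_{ij}|,\|A_{jh}\|,\|A'_{jh}\|\lesssim1$. Then
$$
\frac1N\sum_i\prod_{j\in\mathcal J}y_{ij}(\hat Q_j)=\frac1N\sum_i\prod_{j\in\mathcal J}y_{ij}(\bar Q)+O_P\Big(\frac1T+\frac1N+\frac{N^{(q-1)/2}}{T^q}\Big).
$$

### 5.2. Confidence Intervals

We first record the failure of the plug-in estimator in its most favorable setting.

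**Proposition 1.** Let Assumptions 1–3 hold with $N/T\to c\in(0,\infty)$. Evaluate (3) at the true $B,\Lambda,\vartheta$ and at $\tilde\Sigma=T^{-1}\sum_tv_tv_t^\top$. With $\phi_i=\sum_{h<H}(\Psi_h\Sigma\Psi_h^\top)_{ii}$, the resulting values satisfy
$$
\tilde C_{Mkt}=\frac1N\sum_i\frac{m_i}{R_i+c\phi_i}+o_P(1),\qquad
\tilde C_{Ids}=\frac1N\sum_i\frac{s_i-o_i+c\phi_i}{R_i+c\phi_i}+o_P(1).
$$

Now let $a<2$. Choose $K$ with $(K+1)(2-a)>1$, and put $\tau=T^{-\gamma}$ with $0<\gamma<\min(1/6,\,1-a/2)$. For $a<3/2$, the degree $K=1$ suffices.

6. **Polynomial estimate.** Set all entries of $\nu(i)$ equal to $R_i(\hat\eta_0)$, and let
$$
\hat\Phi_0=\frac1N\sum_in_i(\hat\eta_{K+1})\,P_{\nu(i)}\big(R_i(\hat\eta_1),\dots,R_i(\hat\eta_K)\big).
$$

7. **Correction for regularization.** Put $\hat J=N\nabla_B\Phi(\hat\eta_0)$. Let $\check Z$ have rows of least $\ell_1$ norm subject to $\|\check Z\hat\Gamma^{(1)}_{11}-\hat J\|_{\max}\le\tau$. Obtain $Z$ by capping the singular values of $\check Z$ at $\tau^{-3}$. The estimator is
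$$
\hat\Phi=\hat\Phi_0+\frac1N\big\langle Z,\ \hat\Gamma^{(3)}_{01}-\hat B\hat\Gamma^{(3)}_{11}\big\rangle .
$$

Let $V(\vartheta)$ be the inverse Fisher information per observation of the factor VAR. It is also the asymptotic covariance of its least squares fit (Lütkepohl, 2005, Chapter 3). With $\eta$ the true parameter, define
$$
\sigma^2=\nabla_\vartheta\Phi(\eta)^\top V(\vartheta)\nabla_\vartheta\Phi(\eta),
$$
and let $\hat\sigma^2$ be the same expression at $\hat\eta_0$.

**Theorem 1.** Let Assumptions 1–3 hold with $a<2$, and let $\Phi$ be any of the measures (5). Uniformly over $\mathcal P$,
$$
\hat\Phi=\Phi(B,\Sigma,Q,\Lambda,\vartheta^{or})+o_P(T^{-1/2}),\qquad \hat\sigma^2=\sigma^2+o_P(1).
$$
Consequently, along any sequence with $\sigma$ bounded away from zero,
$$
\sqrt T\,\big(\hat\Phi-\Phi(\eta)\big)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1).
$$
The condition on $\sigma$ always holds for $C$ and $C_{Mkt}$. It holds for $C_{Ids}$ if $N^{-1}\sum_im_i(s_i-o_i)$ is bounded away from zero.

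The variance $\sigma^2$ is the information bound when the factors are observed and $B,\Sigma,\Lambda$ are known. The estimator is therefore efficient. The theorem needs no lower bound on the nonzero entries of $B$.

### 5.3. Exact Minimax Risk

For $0\le\mu<M-1$, let $\mathcal P(\mu,M)$ contain the models of $\mathcal P$ with $m_i\ge\mu o_i$ and $R_i\le Mo_i$ for all $i$. Put
$$
\alpha_i=m_i/o_i\in[\mu,M-1],\qquad y_i=R_i/o_i\in[1+\alpha_i,M].
$$
Each of $1-C$, $C_{Mkt}$ and $1-C_{Ids}$ has the form
$$
\psi=\frac1N\sum_i\frac{w(\alpha_i)}{y_i},\qquad\text{with } w(\alpha)=1,\ \alpha,\ 1+\alpha\ \text{ respectively}.
$$
Define
$$
\mathcal R_T=\inf_{\hat\psi}\sup_{\mathcal P(\mu,M)}\mathbb E|\hat\psi-\psi|,\qquad
\mathcal E_K=\max_{\mu\le\alpha\le M-1}w(\alpha)E_K(1+\alpha,M),
$$
where the infimum runs over all estimators.

**Theorem 2.** Let Assumptions 1–3 hold and fix $K\ge1$.

(i) If $N^{K-1}/T^{2K}\to0$, then $\limsup\mathcal R_T\le\mathcal E_K$.

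(ii) Let $\mu>0$ and $L\ge L_0(K,\mu,M,r,p,\rho)$. If $N^K/T^{2K+2}\to\infty$, then $\liminf\mathcal R_T\ge\mathcal E_K$. This remains true if the factors are observed and $B=0$ is known.

When both parts apply, $\mathcal R_T\to\mathcal E_K$. The limit is $E_K(1+\mu,M)$ for $C$ and $(1+\mu)E_K(1+\mu,M)$ for $C_{Ids}$.

For large $M$ we have $\mathcal P=\mathcal P(0,M)$. If $a\le2$, part (i) applies to every $K$, and $\mathcal E_K\to0$. If $a>2$, part (ii) applies to some $K$ once $L$ is large enough. Hence *each measure in (3) can be estimated uniformly consistently, for every $L$, if and only if $a\le2$.*

**Remark 2.** The obstacle is the normalization row by row. Suppose the table is divided by its grand total, giving $\sum_i(n_i/\varphi_i)\big/\sum_i(R_i/\varphi_i)$, where $\varphi_i=m_i+\phi_i$ is the forecast error variance. Both sums are affine in $Q$. Lemma 5 with $q=1$, together with Lemma 3, then gives an error $\prec T^{-1/2}$ for every finite $a$. This adds a statistical consideration to the comparison of normalizations in Caloia et al. (2019).

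## 6. Conclusion

A window of $T$ observations can carry about $T^2$ series. Below this size, common and idiosyncratic connectedness can be estimated with oracle precision and valid confidence intervals, without sparsity of the shock covariance. Above it, every method has a worst-case error that does not vanish, and Theorem 2 gives its value. The standard estimator fails much earlier, at the dimensions used in practice, and it overstates the idiosyncratic part.

## Appendix A. Proofs

We use four standard facts.

**(F1)** By Assumption 1, the spectral densities of $f_t$ and $\xi_t$ have eigenvalues bounded above and away from zero. The same then holds for the covariance of any finite stretch of these processes. Autocovariances at lag $h$ have norm $O(\rho^{|h|})$.

**(F2)** Let $\Xi$ be a centered Gaussian $T_0\times N$ matrix with $\|\operatorname{Var}(\operatorname{vec}\Xi)\|\lesssim1$. A union bound over nets of the two unit spheres gives $\|\Xi\|\lesssim\sqrt{T_0}+\sqrt N$.

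**(F3)** A polynomial $Y$ of degree $q$ in Gaussian variables satisfies $\|Y\|_{L^s}\le(s-1)^{q/2}\|Y\|_{L^2}$ for $s\ge2$ (Janson, 1997, Chapter 5). Take $s=\log T$. The maximum of $T^{O(1)}$ such variables is then $O_P(\log^{q/2}T)$ times their largest $L^2$ norm.

**(F4)** For $0<A<M$, the best uniform approximation to $1/y$ on $[A,M]$ by polynomials of degree at most $K$ has error (6). The error is attained with alternating signs at $K+2$ points. This is due to Chebyshev; see Timan (1963, Section 2.11).

**Proof of Lemma 1.** (i) Let $S$ and $S_0$ be the covariances under the two Gaussian laws. By (F1), their eigenvalues are bounded above and away from zero. The Kullback–Leibler divergence is therefore
$$
\lesssim\|S-S_0\|_F^2\lesssim NT^2\rho^{2\log^2T}\to0 .
$$
Pinsker's inequality gives the claim.

(ii) Write the data of block 0 as $X=F\Lambda^\top+\Xi$. By (F1), (F2) and Assumption 2, its $r$th singular value $\varsigma_r$ satisfies $\varsigma_r\gtrsim\sqrt{NT}$.

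A leading right singular vector equals $X^\top e/\varsigma$ for a unit vector $e$ and some $\varsigma\ge\varsigma_r$. Its component orthogonal to the columns of $\Lambda$ thus has norm at most $\|\Xi\|/\varsigma_r\prec T^{-1/2}$. This proves the claim on $W^\top\Lambda$, and gives
$$
W=\Lambda A/N+W_\perp,\qquad \|A\|\lesssim1,\qquad \|W_\perp\|\prec(NT)^{-1/2}.
$$

Now let $F$ and $\Xi$ be the untransformed data matrices of any block, each at any lag up to $p$. Their independence and (F1) show that $\|F^\top\Xi\|_F$ and $\|F^\top\Xi\Lambda\|_F$ are $O_P(\sqrt{NT})$. Hence $\|F^\top\Xi W\|\prec1$. Also, $\|\Xi W\|^2\prec1$ by (F2).

After the transformation, $g_t=f_t+W^\top\xi_t$. The sample second moments of $g_t$ and $f_t$ therefore differ by $O_\prec(1/T)$. The least squares fit is a smooth function of these moments near their nonsingular limit, which completes the proof. ∎

**Proof of Lemma 2.** The matrix $\Pi-I$ has rank $r(p+1)$ and bounded norm, and each of its rows has length $\lesssim N^{-1/2}$. This gives the claims on $\Gamma^\circ-\Gamma$.

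Condition on block 0 and fix $b\ge1$. Let $\Xi$ have rows $(\xi_t^\top,\dots,\xi_{t-p}^\top)$. Let $P$ be the projection onto the regressors of step 3, which has rank at most $r(p+1)$. Since $x_t=\Lambda g_t+(I-\Lambda W^\top)\xi_t$,
$$
\hat\Gamma^{(b)}=T_0^{-1}\,\Pi\,\Xi^\top(I-P)\,\Xi\,\Pi^\top .
$$

Put $z=\operatorname{vec}\Xi$, and let $g$ list the $g_t$ of the block. By (F1),
$$
\|\operatorname{Var}z\|\lesssim1,\qquad \|(\operatorname{Var}g)^{-1}\|\lesssim1,\qquad \|\operatorname{Cov}(z,g)\|\lesssim\|W\|=N^{-1/2}.
$$
Given $g$, the vector $z$ is thus Gaussian with a mean $\bar z$ satisfying $\|\bar z\|^2\lesssim\|g\|^2/N\lesssim T/N$. Its conditional covariance is within $O(1/N)$ of $\operatorname{Var}z$ in spectral norm, and $P$ is fixed.

For unit vectors $e,e'$, let $S=\operatorname{Cov}(\Xi e',\Xi e\mid g)$. Then
$$
\mathbb E\big(e^\top\Xi^\top(I-P)\Xi e'\mid g\big)=\operatorname{tr}S-\operatorname{tr}(PS)+O(\|\bar z\|^2).
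$$
Here $\operatorname{tr}S=T_0\,e^\top\Gamma e'+O(T/N)$ and $\operatorname{tr}(PS)=O(1)$. Dividing by $T_0$ proves the bound on the mean.

For any matrix $A$, we can write $\langle A,\hat\Gamma^{(b)}\rangle=z^\top\mathcal Az$, where $\mathcal A$ is the symmetric part of $T_0^{-1}(\Pi^\top A\Pi)\otimes(I-P)$. Its conditional variance is
$$
\lesssim\|\mathcal A\|_F^2+\|\mathcal A\|^2\|\bar z\|^2\lesssim\|A\|_F^2/T .
$$

Finally, let $G$ and $\Xi_0$ hold the unlagged $g_t$ and $\xi_t$ of block 2. Then
$$
\hat\Lambda-\Lambda=(I-\Lambda W^\top)\,\Xi_0^\top G(G^\top G)^{-1}.
$$
The smallest eigenvalue of $G^\top G$ is $\gtrsim T$, by the proof of Lemma 1. So the right side is a linear function of $z$ with norm $\lesssim T^{-1/2}$, which gives both bounds on $\hat\Lambda$. ∎

**Proof of Lemma 3.** By Lemma 2 and (F3), with probability tending to one,
$$
\|\hat\Gamma^{(1)}-\Gamma\|_{\max}\le\ell_T/(k\log T).
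$$
Each row $b$ of $B$ has $\|b\|_1\le L\sqrt k$, so $B$ is feasible in step 4. Let $e$ be the corresponding row of $\check B-B$, written as a column. Minimality of the $\ell_1$ norm gives $\|e\|_1\le2\|b\|_1$ and $\|e\|_1\le2\sqrt k\|e\|$. The first bound and feasibility give $\|\Gamma_{11}e\|_\infty\le3\ell_T$. Hence
$$
\|e\|^2\lesssim e^\top\Gamma_{11}e\le6\sqrt k\,\ell_T\|e\| .
$$
Thus $\|\check B-B\|_{\max}\lesssim\sqrt k\,\ell_T$. After thresholding, $\hat B-B$ is supported on the support of $B$ and has entries $\prec T^{-1/2}$. This proves the two bounds on $\hat B$, which also imply $\|\hat B-B\|\prec T^{-1/2}$.

For $b\ge2$, write $\hat\Sigma_b=\bar\Sigma_b+E_b$, where $\bar\Sigma_b$ is the mean given $\mathcal G$ and block 1. Under this conditioning the $E_b$ are independent and centered, and Lemma 2 gives
$$
\|\bar\Sigma_b-\Sigma^\circ\|\lesssim\frac1T+\frac1N,\qquad \|\operatorname{Var}(\operatorname{vec}E_b)\|\lesssim\frac1T. \tag{A.1}
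$$
The bounds on $\hat\Sigma_2$ and $\hat\Lambda$ follow from (A.1), Lemma 2 and (F3). Next,
$$
\Sigma^\circ-\Sigma=(\hat B-B)\Gamma_{11}(\hat B-B)^\top+(I,-\hat B)(\Gamma^\circ-\Gamma)(I,-\hat B)^\top .
$$
The first term has spectral norm $\prec1/T$. The second has bounded rank, bounded norm and entries $\prec N^{-1/2}$. This proves all claims on $\Sigma^\circ$.

The diagonals of $\Sigma^\circ$ and $\hat\Sigma_2$ are bounded below and differ by $O_\prec(T^{-1/2})$, which bounds $\|\bar Q-Q^\circ\|$. The inequality $\|\operatorname{diag}(E)\|_*\le\|E\|_*$ gives $\|Q^\circ-Q\|_*\lesssim\|\Sigma^\circ-\Sigma\|_*$.

For (iii), condition also on block 2. By (A.1), each entry of $\hat Q_0-\bar Q$ has mean $\prec1/T$. Its terms linear in $E_4$ or $E_5$ have variance $\lesssim1/T$. The term $E_4\hat\Delta^{-1}E_5$ has entries with variance $\lesssim\|\hat\Delta^{-1}\|_F^2/T^2\lesssim N/T^2$. Now apply (F3). ∎

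**Proof of Lemma 4.** The quantities $m_i^d$, $s_i^d$ and $\Sigma_{ii}o_i^d$ are fixed polynomials in $\lambda_i$, $\vartheta$ and finitely many terms $(A_1YA_2)_{ii}$. Here $Y\in\{\Sigma,Q\}$, and $A_1,A_2$ are products of fewer than $H$ of the $B_j$ or their transposes. We have
$$
\|A_1YA_2\|_{\max}\le\|A_1\|_\infty\|Y\|_{\max}\|A_2\|_1 .
$$
So these terms are bounded multilinear forms for $|\cdot|$. The only denominators are $\Sigma_{ii}$ and $R_i$. This proves the bounds on the first two derivatives and the stability of regularity.

Differentiate (5) and use $\sum_ic_iA_{ii}=\operatorname{tr}(\operatorname{diag}(c)A)$. Each of $N\nabla_B\Phi$, $N\nabla_\Sigma\Phi$ and $N\nabla_Q\Phi$ is then, block by block, a sum of a bounded number of matrices
$$
A_1\operatorname{diag}(c)A_2YA_3,\qquad Y\in\{I,\Sigma^\top,Q,Q^\top\},
$$
where the $A_j$ are products as above and $c_i$ is a rational function of the same terms, with the same denominators. The product rule and the displayed inequality finish (i).

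Under the conditions of (ii), all $c_i$ and all spectral norms in these products are bounded. Finally, $\lambda_i$ enters only the $i$th summand of (5), with bounded derivative. ∎

**Proof of Lemma 5.** Condition on $\mathcal F$, substitute $\hat\Sigma_b=\bar\Sigma_b+E_b$ and expand. The terms containing no $E_b$ sum to the stated main term up to $O(1/T+1/N)$, by (A.1).

There are boundedly many other terms. Each is an average over $i$ of a bounded scalar $c_i$ times

- $l$ factors of the form $a_i^\top E_b\,a_i'$, and
- $j$ factors of the form $a_i^\top E_b\hat\Delta^{-1}E_{b+1}\,a_i'$,

where $1\le j+l\le q$. No block occurs twice. In each factor, $a_i$ and $a_i'$ are the $i$th columns of matrices of bounded spectral norm.

Such a term equals $N^{-1}\langle\mathcal T,\bigotimes_b\operatorname{vec}E_b\rangle$, with $2j+l$ blocks in the product. Separating the vector $a_i$ of one factor, we can write
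$$
\mathcal T=\sum_ic_i\,a_i\otimes t_i,\qquad \|t_i\|^2\lesssim\|\hat\Delta^{-1}\|_F^{2j}\lesssim N^j .
$$
As a matrix, $\mathcal T$ is $(a_1,\dots,a_N)$ times the matrix with rows $c_it_i^\top$. Therefore
$$
\|\mathcal T\|_F^2\le\|(a_1,\dots,a_N)\|^2\sum_ic_i^2\|t_i\|^2\lesssim N^{j+1}.
$$

By independence, the second moment matrix of $\bigotimes_b\operatorname{vec}E_b$ is the Kronecker product of the covariances. Its norm is $\lesssim T^{-2j-l}$. The term thus has second moment $\lesssim N^{j-1}T^{-2j-l}$.

For $j=0$, this is at most $1/(NT)$. For $1\le j\le q$, it is at most $\max(T^{-2},N^{q-1}T^{-2q})$. Chebyshev's inequality completes the proof. ∎

For the remaining proofs, put
$$
\bar\eta=(\hat B,\hat\Sigma_2,\bar Q,\hat\Lambda,\hat\vartheta),\qquad \eta^\circ=(\hat B,\Sigma^\circ,Q^\circ,\Lambda,\hat\vartheta).
$$
Since $\bar Q$ is positive semidefinite and $\Psi_0=I$, we have $R_i(\bar\eta)\ge\bar Q_{ii}\ge(\Sigma^\circ_{ii})^2/\hat\Delta_{ii}$. The same argument applies to $\eta^\circ$ and $\eta$, so all three points are regular. Lemmas 1, 3 and 4, together with $\sum_i|A_{ii}|\le\|A\|_*$, give
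$$
\max_i|m_i^d(\bar\eta)-m_i^d|+\max_i|o_i^d(\bar\eta)-o_i^d|+\frac1N\sum_i|s_i^d(\bar\eta)-s_i^d|\prec T^{-1/2}. \tag{A.2}
$$
Moreover, $m_i^d(\bar\eta)$, $o_i^d(\bar\eta)$ and $s_i^d(\bar\eta)$ are bounded uniformly in $i$.

**Proof of Proposition 1.** By (F3), $\|\tilde\Sigma-\Sigma\|_{\max}\prec T^{-1/2}$. So the $o_i$ and the diagonal of $\Sigma$ are estimated uniformly consistently.

Take a nonzero vector $b$ of bounded length and put $\omega=b^\top\Sigma b$. Regressing $v_t$ on $b^\top v_t$ gives
$$
\tilde\Sigma b=\chi\,\Sigma b+\sqrt{\chi\omega/T}\;e,
$$
where $T\chi\sim\chi^2_T$ and, independently, $e\sim\mathcal N(0,\Sigma-\Sigma bb^\top\Sigma/\omega)$. The variable $e^\top\Delta^{-1}e$ has mean $N+O(1)$ and variance $O(N)$, while $b^\top\Sigma\Delta^{-1}e$ has bounded variance. By (F3),
$$
b^\top\tilde\Sigma\operatorname{diag}(\tilde\Sigma)^{-1}\tilde\Sigma b=b^\top Qb+c\,b^\top\Sigma b+o_P(1),
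$$
uniformly over the $NH$ rows $b^\top$ of $\Psi_0,\dots,\Psi_{H-1}$. Summing over $h$ shows that the plug-in value of $s_i$ is $s_i+c\phi_i+o_P(1)$, uniformly in $i$. Insert this into (3). ∎

**Proof of Theorem 1.**

*Step 1: the polynomial.* By Lemmas 3(iii) and 4,
$$
\max_i|R_i(\hat\eta_0)-R_i(\bar\eta)|\prec\sqrt N/T .
$$
The nodes are therefore bounded away from zero, and they are $\mathcal F$-measurable. Apply Lemma 5 to each term of $\hat\Phi_0$, absorbing the nodes into the matrices $A_{jh}$ as diagonal factors. Since $N\le T^2$ for large $T$, its error is $\prec1/T$. Identity (4) then gives
$$
\hat\Phi_0-\Phi(\bar\eta)\prec\frac1T+\Big(\frac{\sqrt N}T\Big)^{K+1}.
$$
By the choice of $K$, the left side is $o_P(T^{-1/2})$.

*Step 2: variances and loadings.* Condition on $\mathcal G$ and block 1, and consider the map
$$
(S,\Lambda')\mapsto\Phi\big(\hat B,\ S,\ \Sigma^\circ\operatorname{diag}(S)^{-1}\Sigma^\circ,\ \Lambda',\ \hat\vartheta\big).
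$$
It equals $\Phi(\eta^\circ)$ at $(\Sigma^\circ,\Lambda)$ and $\Phi(\bar\eta)$ at $(\hat\Sigma_2,\hat\Lambda)$. Expand around the first point. A perturbation $E$ of $S$ changes the third argument by a linear term of nuclear norm $\lesssim\|E\|_*$, plus a remainder of spectral norm $\lesssim\|E\|_{\max}^2$. Lemmas 3 and 4 thus give
$$
\Phi(\bar\eta)-\Phi(\eta^\circ)=\langle A_1,\hat\Sigma_2-\Sigma^\circ\rangle+\langle A_2,\hat\Lambda-\Lambda\rangle+O_\prec(1/T),
$$
with conditionally fixed matrices satisfying $\|A_1\|+\|A_2\|_{\max}\lesssim1/N$. In particular, $\|A_1\|_*\lesssim1$ and $\|A_1\|_F+\|A_2\|_F\lesssim N^{-1/2}$.

By (A.1) and Lemma 2, both linear terms have mean $\lesssim1/T+1/N$ and variance $\lesssim1/(NT)$. So $\Phi(\bar\eta)-\Phi(\eta^\circ)\prec1/T$.

*Step 3: return to the true covariance.* Let $J=N\nabla_B\Phi(\eta^\circ)$, so that $\|J\|\lesssim1$. Expand in $B$ using Lemma 4(i). Then move $(\Sigma^\circ,Q^\circ)$ to $(\Sigma,Q)$ along the segment joining them. The denominators are affine on this segment, so Lemma 4(ii) applies throughout. By Lemma 3(ii), the move changes $\Phi$ by $O_\prec(1/T)$. Hence
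$$
\Phi(\eta^\circ)=\Phi(B,\Sigma,Q,\Lambda,\hat\vartheta)+\frac1N\langle J,\hat B-B\rangle+O_\prec(1/T). \tag{A.3}
$$

*Step 4: the correction cancels the middle term.* For a row $j^\top$ of $J$, let $z$ minimize
$$
\tfrac12z^\top\Gamma_{11}z-j^\top z+\tfrac\tau2\|z\|_1 .
$$
The first-order condition gives $\|\Gamma_{11}z-j\|_\infty\le\tau/2$. Comparison with $z=0$ gives $\tau\|z\|_1\le j^\top\Gamma_{11}^{-1}j\lesssim1$.

We also have $\|\hat J-J\|_{\max}\prec\sqrt N/T$ and $\|\hat\Gamma^{(1)}-\Gamma\|_{\max}/\tau\prec T^{\gamma-1/2}$. Both are $o_P(\tau)$, so these vectors $z$ are feasible in step 7. It follows that
$$
\|\check Z\|_\infty\lesssim\frac1\tau,\qquad \|\check Z\Gamma_{11}-J\|_{\max}\lesssim\tau,\qquad \|\check Z-Z\|_*\le\tau^3\|\check Z\|_F^2\lesssim N\tau. \tag{A.4}
$$

The correction has the form $N^{-1}\langle A,\hat\Gamma^{(3)}\rangle$ with $\|A\|\lesssim\tau^{-3}$. Given $\mathcal G$, the matrix $A$ is independent of block 3. By Lemma 2, replacing $\hat\Gamma^{(3)}$ by $\Gamma$ changes the correction by
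$$
O_P\Big(\tau^{-3}\Big[\frac1{\sqrt{NT}}+\frac1T+\frac1N\Big]\Big)=o_P(T^{-1/2}),
$$
where we used $\|\Gamma^\circ-\Gamma\|_*\lesssim1$ and $\gamma<1/6$.

Since $\Gamma_{01}=B\Gamma_{11}$, what remains is $N^{-1}\langle Z\Gamma_{11},B-\hat B\rangle$. By (A.4), this differs from $N^{-1}\langle J,B-\hat B\rangle$ by
$$
\lesssim\tau\|\hat B-B\|_\infty+\tau\|\hat B-B\|\prec\tau T^{-1/2}.
$$
Combining Steps 1 to 4 with Lemma 1(ii) proves the expansion of $\hat\Phi$.

*Step 5: the limit law.* The oracle statistic and $\sigma^2$ are invariant to the transformation of the factors, so we may compute them in the original coordinates. Only $O(\log^2T)$ dates are omitted, and $\vartheta$ ranges over a compact set of stable VARs of fixed dimension. The usual central limit theorem thus gives
$$
V(\vartheta)^{-1/2}\sqrt T(\vartheta^{or}-\vartheta)\xrightarrow{d}\mathcal N(0,I).
$$
The delta method applies by Lemma 4(i).

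Lemmas 3(iii) and 4 give $\nabla_\vartheta\Phi(\hat\eta_0)=\nabla_\vartheta\Phi(\bar\eta)+o_P(1)$. This gradient is an average of Lipschitz functions of $(\lambda_i,\vartheta,s_i,s_i^d,o_i^d)$. By (A.2) and Lemma 3, it equals $\nabla_\vartheta\Phi(\eta)+o_P(1)$. Continuity of $V$ gives $\hat\sigma^2=\sigma^2+o_P(1)$.

Finally, scale $\Sigma_u$ by a factor and differentiate at one. The derivatives of $C$, $C_{Mkt}$ and $C_{Ids}$ are
$$
\frac1N\sum_i\frac{m_io_i}{R_i^2},\qquad \frac1N\sum_i\frac{m_is_i}{R_i^2},\qquad -\frac1N\sum_i\frac{m_i(s_i-o_i)}{R_i^2}.
$$
We have $s_i\ge o_i\ge1/L$, $R_i\lesssim1$ and $N^{-1}\sum_im_i\gtrsim1$. As $V$ is uniformly positive definite, the claims on $\sigma$ follow. ∎

**Proof of Theorem 2.**

*Part (i).* For $\alpha<M-1$, (F4) shows that the best approximation to $1/y$ on $[1+\alpha,M]$ interpolates $1/y$ at $K+1$ points of that interval. Call them $\nu[\alpha]$. By (4), this approximation is $p_\alpha(y)=P_{\nu[\alpha]}(y,\dots,y)$. For $\alpha=M-1$, put all nodes at $M$. All nodes lie in $[1,M]$, so the $p_\alpha$ are uniformly Lipschitz on bounded sets.

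Let $\hat o_i=o_i(\hat\eta_0)$, and let $\hat\alpha_i$ be the projection of $m_i(\hat\eta_0)/\hat o_i$ onto $[\mu,M-1]$. Neither depends on $\hat Q_0$. Let $\hat\psi$ be the projection onto $[0,1]$ of
$$
\frac1N\sum_iw(\hat\alpha_i)\,P_{\nu[\hat\alpha_i]}\Big(\frac{R_i(\hat\eta_1)}{\hat o_i},\dots,\frac{R_i(\hat\eta_K)}{\hat o_i}\Big).
$$
Each product has at most $K$ factors, so the errors in Lemma 5 vanish under the condition of part (i). By that lemma and then (A.2), the average equals
$$
\frac1N\sum_iw(\hat\alpha_i)\,p_{\hat\alpha_i}\Big(\frac{R_i(\bar\eta)}{\hat o_i}\Big)+o_P(1)=\frac1N\sum_iw(\hat\alpha_i)\,p_{\hat\alpha_i}(y_i)+o_P(1).
$$
Again by (A.2), $\max_i|\hat\alpha_i-\alpha_i|=o_P(1)$. So every $y_i$ lies within $o_P(1)$ of $[1+\hat\alpha_i,M]$, uniformly in $i$. Hence $|\hat\psi-\psi|\le\mathcal E_K+o_P(1)$. The loss is bounded and the sequence of models was arbitrary, which proves (i).

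*Part (ii), Step 1: two distributions with equal moments.* Let $\alpha$ attain $\mathcal E_K>0$, and put $\ell=M-1-\alpha>0$. Take the $K+2$ alternation points of (F4) on $[1+\alpha,M]$. The weights of the divided difference at these points alternate in sign and annihilate polynomials of degree at most $K$.

Normalize the positive and negative parts of these weights, and change variables by $y=1+\alpha+2\ell\beta$. This gives probability measures $\pi^0_\pm$ on $[0,1/2]$ with equal moments up to order $K$, which can be labeled so that
$$
\int\frac{d(\pi^0_+-\pi^0_-)(\beta)}{1+\alpha+2\ell\beta}=2E_K(1+\alpha,M). \tag{A.5}
$$
The two measures differ, so their common mean is positive. Fix $0<\delta<\min(1/2,\ell/4)$. Let $\pi_\pm$ put mass $\delta$ at zero and distribute the rest according to $\pi_\pm^0$. Their first $K$ moments still agree, and their common mean $\bar\beta$ is bounded below uniformly in $\delta$.

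*Step 2: two random networks.* Put $N'=\lceil\bar\beta N/(2\ell-4\delta)\rceil$. Independently over $i$, draw $\beta_i\sim\pi_\pm$ and then $\zeta_i\sim\mathcal N(0,\beta_iI_{N'}/N')$. Set
$$
\Sigma_{ij}=\zeta_i^\top\zeta_j+(1-\beta_i)\mathbf 1\{i=j\}.
$$
Take $B=0$, all $D_j=0$ and $\Sigma_u=I_r$. Let $\lambda_i/\sqrt{\alpha+\delta}$ cycle through the $r$ coordinate vectors.

Given $\zeta_i$, the sum $\sum_{j\ne i}(\zeta_i^\top\zeta_j)^2$ is $\|\zeta_i\|^2/N'$ times a sum of $N-1$ i.i.d. subexponential variables with mean $\bar\beta$. Bernstein's inequality and a union bound give, uniformly in $i$,
$$
m_i=\alpha+\delta,\qquad o_i=\Sigma_{ii}=1+o_P(1),\qquad s_i=1+(2\ell-4\delta)\beta_i+o_P(1).
$$
With probability tending to one, therefore, $m_i/o_i\ge\mu$ and $R_i/o_i\le M-\delta/2$ for all $i$.

Also, $\Sigma\succeq I/2$, and (F2) gives $\|\Sigma\|\lesssim1+N/N'$, which is bounded uniformly in $\delta$. So there is an $L_0$, not depending on $\delta$, such that for $L\ge L_0$ the random model lies in $\mathcal P(\mu,M)$ with probability tending to one. By the law of large numbers, $\psi$ converges in probability to
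$$
\psi_\pm=w(\alpha+\delta)\int\frac{d\pi_\pm(\beta)}{1+\alpha+\delta+(2\ell-4\delta)\beta}.
$$
By (A.5), $\psi_+-\psi_-\to2\mathcal E_K$ as $\delta\to0$.

*Step 3: the two networks cannot be told apart.* Represent the shocks as
$$
v_{it}=\zeta_i^\top z_t+\sqrt{1-\beta_i}\,\varepsilon_{it},
$$
with independent standard Gaussian $z_t\in\mathbb R^{N'}$ and $\varepsilon_{it}$. Reveal the factors and the $z_t$ to the statistician. Their law is the same under both priors.

Let $E$ be the $T\times T$ matrix with entries $z_t^\top z_s/N'-\mathbf 1\{t=s\}$. Then $\mathbb E\|E\|_F^2=T(T+1)/N'$, which tends to zero. Given the $z_t$, and after integrating out the prior, the $N$ series $(v_{i1},\dots,v_{iT})$ are i.i.d. with law
$$
\int\mathcal N(0,I_T+\beta E)\,d\pi_\pm(\beta).
$$

Work on the event $\|E\|_F\le1$. Let $\mathcal L_\beta$ be the density of $\mathcal N(0,I_T+\beta E)$ with respect to $\mathcal N(0,I_T)$, and write $\mathbb E_0$ for expectation under the latter. Diagonalizing $E$ and computing the Gaussian integral gives
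$$
\mathbb E_0\mathcal L_\beta\mathcal L_{\beta'}=\det(I-\beta\beta'E^2)^{-1/2}=\sum_{j\ge0}c_j(\beta\beta')^j,\qquad 0\le c_j\le\|E\|_F^{2j}.
$$
To see the bound on $c_j$, note that the series is dominated term by term by that of $\det(I-\beta\beta'E^2)^{-1}$. The $j$th coefficient of the latter is the sum of all monomials of degree $j$ in the eigenvalues of $E^2$, which is at most $(\operatorname{tr}E^2)^j$.

Put $\mathcal L_\pm=\int\mathcal L_\beta\,d\pi_\pm$. The atom at zero gives $\mathcal L_\pm\ge\delta$. Since the first $K$ moments agree and $\beta\le1/2$,
$$
\mathbb E_0\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2\le\frac{\mathbb E_0(\mathcal L_+-\mathcal L_-)^2}{4\delta}
=\frac1{4\delta}\sum_{j>K}c_j\Big(\int\beta^jd(\pi_+-\pi_-)\Big)^2\le\frac{\|E\|_F^{2K+2}}{4\delta}.
$$
Squared Hellinger distance is subadditive over independent observations. For the $N$ series together, it is therefore
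$$
O_P\big(N(T^2/N)^{K+1}\big)=O_P\big(T^{2K+2}/N^K\big)=o_P(1).
$$
So the conditional total variation distance tends to zero in probability. It is bounded, so the total variation distance between the two laws of the data also tends to zero.

*Step 4: the risk.* We may restrict attention to estimators with values in $[0,1]$. By Steps 2 and 3, every such estimator satisfies
$$
\sup_{\mathcal P(\mu,M)}\mathbb E|\hat\psi-\psi|\ge\frac12\Big(\mathbb E_+|\hat\psi-\psi_+|+\mathbb E_-|\hat\psi-\psi_-|\Big)-o(1)\ge\frac{|\psi_+-\psi_-|}2-o(1),
$$
with $o(1)$ terms that do not depend on the estimator. Letting $T\to\infty$ and then $\delta\to0$ proves (ii).

The two closed forms hold because $E_K(1+\alpha,M)$ and $(1+\alpha)E_K(1+\alpha,M)=E_K(1,M/(1+\alpha))$ both decrease in $\alpha$. ∎
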